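# What can be Taught from Every Pool can be Learned by Asking Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare teacher-directed and self-directed learning when examples must be drawn from an arbitrary finite pool of instances. On a fixed domain, a teacher can be unboundedly more efficient than any learner that chooses its own examples. We prove that this advantage is at most polynomial once the teacher must succeed on every pool. If $t$ examples always suffice for the teacher, and the class has Vapnik-Chervonenkis dimension $d\le t$, then a deterministic self-directed learner makes $O(dt^2\log^2 t)$ mistakes and a randomized one makes $O(dt\log^2 t)$ mistakes in expectation. Neither bound depends on the size of the pool, and for bounded $d$ the second is optimal up to its logarithmic factors. Earlier results give bounds that either grow with the pool or are exponential in $t$. As a consequence, a class can be taught from every pool with boundedly many examples if and only if it can be learned on pools of size $N$ with boundedly many mistakes and $o(N)$ questions.

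## 1 Introduction

This paper asks when a learner can do without its teacher. We work with two on-line models of Goldman, Rivest, and Schapire [10]:

- teacher-directed learning, where a teacher who knows the target orders the instances and must succeed with every consistent learner, and
- self-directed learning, where the learner orders the instances itself.

In each model the learner predicts a label before seeing it and pays for wrong predictions.

For the classes first analyzed by Goldman and Kearns [9] and Goldman and Sloan [11], self-directed learning was the cheaper of the two. Rivest and Yin [19] showed that, if one-way functions exist, the order can be reversed for polynomial-time learners. Ben-David and Eiron [2] reversed it with no restriction on running time, showing that the self-directed cost can be arbitrarily larger than the cost of teaching. Rivest and Yin asked for a rigorous account of the property that lets a self-directed learner obtain its information cheaply.

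A teacher's success may depend on a few special examples. In the construction of [19], these examples spell out a secret key. In the modern formulation of self-directed learning [6, 7], however, the instances form an arbitrary finite *pool*, and no particular example is sure to be present. We hold the teacher to the same standard. Let $t$ be the least number such that every concept can be taught on every pool by $t$ examples from that pool. Hanneke and Yang [14] showed that $t$ equals the *star number*, which governs the label complexity of distribution-free active learning. Can such a teacher still be much faster than a learner asking questions?

We prove that it cannot. Let $d$ be the Vapnik-Chervonenkis dimension and let $s$ be the minimum star number, defined in §2, so that $d\le s\le t$. On every pool,

- a deterministic self-directed learner makes $O(dst\log^2 t)$ mistakes, and
- a randomized self-directed learner makes $O(ds\log^2 t)$ mistakes in expectation.

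In particular, $O(t^3\log^2 t)$ mistakes always suffice. We also give classes with $d\le 10$ on which every randomized learner makes $\Omega(t)$ mistakes.

The standard methods do not give bounds of this kind. On a pool of size $N$, the halving algorithm [17] and the query algorithms based on teaching sets [12, 14, 15] all pay a factor of $\log N$. Littlestone's dimension is of no help, because it is infinite for every infinite class with finite $t$ [13].

The closest earlier result is a theorem of Atminas [1] on bipartite graphs with no large induced matching or co-matching. Blondal *et al.* [4] have used it to bound the sign-rank of such graphs. It cuts the incidence matrix of a class with finite $t$ into boundedly many blocks, each a class of thresholds. One can deduce that the self-directed cost is finite, and following Atminas's induction gives $2^{O(t\log t)}$ mistakes. Our contribution is to replace this exponential bound by a polynomial one.

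Our learners also use a recursive decomposition, which may have exponentially many pieces. They avoid paying for each piece by working on all the pieces together. We assign weights to the pieces and show that a few mistakes simplify a sizable fraction of them, by weight.

As by-products, we obtain a single learner that competes with the teacher on each target separately, and a learner that asks only $N^{\gamma}$ questions, for any fixed $\gamma>0$, while making boundedly many mistakes.

We define the models in §2 and collect some combinatorial tools in §3. In §4 we construct the learners and prove the lower bound. We derive further consequences in §5 and list open problems in §6.

## 2 The learning models

A *concept class* $\mathcal C$ is a set of functions from a domain $X$ to $\{0,1\}$. We assume $|\mathcal C|\ge2$. A *pool* is a finite set $S\subseteq X$, and $\mathcal C|_S$ is the set of restrictions of concepts to $S$. The learner knows $\mathcal C$ and $S$, but not the *target* $f\in\mathcal C$. Unlike [19], we place no bound on running time, except in Corollary 15.

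### The self-directed learning model

At each stage the learner selects a new instance of the pool, predicts its label, and is told the true label. We say that it *asks* the instance. The process ends when the pool is exhausted. If one of our procedures calls for an instance that has already been asked, the label is taken from memory at no cost.

Let $optM_S(\mathcal C|_S)$ be the least worst-case number of mistakes of a deterministic learner, and let

$$M(\mathcal C)=\sup_S\, optM_S(\mathcal C|_S).$$

This is the quantity studied by Devulapalli and Hanneke [6]. We define $R(\mathcal C)$ in the same way from the expected number of mistakes of a randomized learner, where the target is fixed before any coins are tossed.

### The teacher-directed learning model

For a given target $f$, a set $T$ *determines* an instance $x$ if every concept that agrees with $f$ on $T$ also agrees with $f$ at $x$. A set $T\subseteq S$ *teaches $f$ on $S$* if it determines every instance of $S$.

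The worst consistent learner errs on every instance not determined by the earlier ones. So the teacher-directed cost $optM_T(\mathcal C|_S)$ is the size of a smallest teaching set on $S$, maximized over targets [9]. We put

$$t=t(\mathcal C)=\sup_S\, optM_T(\mathcal C|_S).$$

For example, $t=2$ for thresholds on the line and $t=n$ for parities of $n$ bits, while $t=\infty$ for intervals.

A *star* of size $q$ consists of instances $x_1,\dots,x_q$ and concepts $c_0,\dots,c_q$ such that, among these instances, $c_i$ differs from $c_0$ exactly at $x_i$. The number $t$ is the largest size of a star [14]. Indeed, teaching $c_0$ on the pool $\{x_1,\dots,x_q\}$ requires all $q$ instances. Conversely, no member of a smallest teaching set is determined by the others, so its members form a star.

The star is *centered* at a function $g:X\to\{0,1\}$ if $c_0$ agrees with $g$ on $x_1,\dots,x_q$. The *minimum star number* $s$ [13] is the largest size of a star centered at $g$, minimized over all functions $g$. Let $d=\mathrm{VC}(\mathcal C)$. A shattered set is a star centered at every $g$, so

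$$1\le d\le s\le t.$$

In asymptotic bounds, $\log t$ stands for $\log(2t)$.

## 3 Some background in combinatorics

In this section and in the construction of the learners, we assume that $t$ is finite and fix a pool. We rename the pool $X$ and the restricted class $\mathcal C$. The numbers $d$, $s$, and $t$ remain valid upper bounds.

The tools below are known in substance. A *matching* of size $q$ consists of instances $x_1,\dots,x_q$ and concepts $c_1,\dots,c_q$ with $c_i(x_j)=1$ exactly when $i=j$. The first lemma is essentially Observation 2.8 of [1].

**Lemma 1** *Let $P\subseteq\mathcal C$ and $Y\subseteq X$.*

*(a) Every matching has size at most $t+1$.*

*(b) If every instance of $Y$ is positive for some concept of $P$, then this remains true with $P$ replaced by a subset of size at most $t+1$.*

*(c) If every concept of $P$ is positive on some instance of $Y$, then this remains true with $Y$ replaced by a subset of size at most $t+1$.*

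**Proof.** In a matching of size $q$, the instances $x_1,\dots,x_{q-1}$ form a star with $c_0=c_q$. This proves (a). For (b), take an inclusion-minimal subset with the required property. Each of its concepts is the only one that is positive on some instance of $Y$, and these pairs form a matching. Part (c) follows by exchanging the roles of concepts and instances. □

**Lemma 2** [17, 20] *The labels of any $n$ instances can be learned with at most $d\log_2(n+1)$ mistakes.*

**Proof.** By Sauer's lemma, the instances have at most $(n+1)^d$ labelings in $\mathcal C$. Predict with the majority of the labelings that are still consistent. Each mistake eliminates at least half of them. □

The next lemma is the sampling argument behind Clarkson's algorithm for linear programming [5, 8].

**Lemma 3** *Fix a target $f$, and let $Z_0,\dots,Z_n$ be independent, identically distributed random subsets of $X$. The probability that $Z_1\cup\dots\cup Z_n$ fails to determine some instance of $Z_0$ is at most $t/(n+1)$.*

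**Proof.** Call $i$ *needed* if $\bigcup_{j\ne i}Z_j$ fails to determine some instance of $Z_i$. Let $T$ teach $f$ on $\bigcup_j Z_j$, with $|T|\le t$. For each member of $T$, mark the index of one set containing it. An unmarked index is not needed, since the other sets contain $T$. Thus at most $t$ indices are needed, and the claim follows by symmetry. □

We also need a version that works for all targets at once. Its proof is the compression argument of Littlestone and Warmuth [18] and appears in the appendix.

**Lemma 4** *Let $\mu$ be a probability distribution on $X$ and let $0<\epsilon\le1$. There is a set $B$ of at most $\lceil 8(t/\epsilon)\ln(2t/\epsilon)\rceil$ instances such that, for every target, the instances not determined by $B$ have total probability at most $\epsilon$.*

Finally, we use the following case of the $\epsilon$-net theorem.

**Theorem 5** [16] *There is an absolute constant $K$ with the following property. Let $\mathcal E$ be a family of events in a finite probability space, with Vapnik-Chervonenkis dimension at most $D$, where $D\ge1$. With probability at least $3/4$, a sample of $KD$ independent points meets every member of $\mathcal E$ whose probability exceeds $1/4$.*

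## 4 The power of asking questions

We first describe a decomposition shared by the two learners. We then analyze each learner and prove the lower bound.

Complementing the label of an instance in every concept changes none of $d,s,t$, nor the number of mistakes needed. We may therefore assume that every star centered at the constant function $1$ has size at most $s$.

For $V\subseteq\mathcal C$, write $V[x]=\{c\in V: c(x)=1\}$. An instance is *open* in $V$ if two concepts of $V$ disagree on it. We say that a set $Y\subseteq X$ *has level $j$ over $V$* if there are instances $x_1,\dots,x_j$ and concepts $p_1,\dots,p_j\in\mathcal C$ such that

1. $p_i(x_k)=0$ exactly when $i=k$,
2. every $p_i$ is positive on all of $Y$, and
3. every concept of $V$ is positive on all of $x_1,\dots,x_j$.

Every set has level $0$. Having level $j$ is preserved when $Y$ or $V$ is replaced by a subset.

**Lemma 6** *If $Y$ has level $j$ over $V$ and contains an instance open in $V$, then $j<s$.*

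**Proof.** Take $y\in Y$ and $c,p\in V$ with $c(y)=1$ and $p(y)=0$. The concept $c$ is positive on $x_1,\dots,x_j,y$. Among these instances, $p_i$ is negative only at $x_i$, and $p$ is negative only at $y$. This is a star of size $j+1$ centered at the constant function $1$. □

A *head* of $Y$ in $U\subseteq \mathcal C$ is an instance $x\in Y$ such that $U[x]$ is inclusion-minimal among the nonempty sets $U[y]$, $y\in Y$. Learning that a head is positive raises the level.

**Lemma 7** *Let $Y$ have level $j$ over $U$, let $x$ be a head of $Y$ in $U$, and let $V\subseteq U[x]$. Then the instances of $Y$ that are open in $V$ can be partitioned into at most $t+1$ sets, each of level $j+1$ over $V$.*

**Proof.** Let $y\in Y$ be open in $V$. Some concept of $V$ is positive on $y$, so $U[y]$ is nonempty. Some concept of $V\subseteq U[x]$ is negative on $y$, so $U[y]\ne U[x]$. By the minimality of $U[x]$, it follows that $U[y]\not\subseteq U[x]$.

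Thus every such $y$ is positive for a concept of $U\setminus U[x]$. By Lemma 1(b), at most $t+1$ of these concepts suffice. Assign each $y$ to one of them that is positive on it.

Consider the set assigned to a concept $p$. Extend the witnesses for $Y$ by $x_{j+1}=x$ and $p_{j+1}=p$. We have $p(x)=0$. For $i\le j$, we have $p(x_i)=1$ because $p\in U$, and $p_i(x)=1$ because $x\in Y$. This gives condition 1. Condition 2 holds by the assignment, and condition 3 holds because $V\subseteq U[x]$. □

Both learners maintain the *version space* $V$, the set of concepts consistent with the labels seen so far. They also maintain a partition of the instances open in $V$ into nonempty *tasks*, each marked with a level that it has over $V$. Initially all open instances form one task of level $0$. A task marked with level $j$ has *weight* $(2t+2)^{-j}$, and $W$ denotes the total weight.

Learning proceeds in rounds. At the end of a round, some tasks are *split* by Lemma 7, instances that are no longer open are removed, and empty tasks are discarded. Lemmas 6 and 7 give two facts.

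**(W1)** Initially $W\le1$, and $W$ never increases. Splitting a task removes at least half of its weight.

**(W2)** At the start of each round, either $W=0$ or $W\ge(2t+2)^{-s}$.

Once $W=0$, no instance is open, and the learner finishes without further mistakes. We prove the following two theorems by showing how to reduce $W$ cheaply.

**Theorem 8** *If $t$ is finite, then $M(\mathcal C)=O(dst\log^2t)$. In particular, $M(\mathcal C)=O(t^3\log^2t)$.*

**Theorem 9** *If $t$ is finite, then $R(\mathcal C)=O(ds\log^2t)$. In particular, $R(\mathcal C)=O(dt\log^2t)$.*

### The deterministic learner

This learner looks for a head that cannot be positive unless many other heads are positive too. The next lemma, a weighted Turán-type argument, shows that one exists. Put $\delta=1/(2t+2)$.

**Lemma 10** *Let $U\subseteq\mathcal C$, and let $\mu$ be a probability distribution with support $H\subseteq X$. There is an $h\in H$ such that every concept of $U[h]$ is positive on a set of $\mu$-probability at least $\delta$.*

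**Proof.** Suppose not. For each $h\in H$, choose $c_h\in U[h]$ whose positive instances have probability less than $\delta$. For every nonempty $A\subseteq H$,

$$\sum_{h\in A}\mu(h)\,\mu\{z\in A:c_z(h)=1\}
=\sum_{z\in A}\mu(z)\,\mu\{h\in A:c_z(h)=1\}
<\delta\,\mu(A).$$

Hence some $h\in A$ satisfies $\mu\{z\in A:c_z(h)=1\}<\delta$. Select this $h$, and remove from $A$ every $z$ with $c_z(h)=1$ or $c_h(z)=1$. The removed set contains $h$ and has probability less than $2\delta$.

Start with $A=H$ and repeat until $A$ is empty. More than $1/(2\delta)=t+1$ instances are selected. Together with their concepts $c_h$ they form a matching, contrary to Lemma 1(a). □

A round of the deterministic learner has three steps. Let $U$ be the version space at its start.

**Step 1:** Choose a head in $U$ for each task. Let $\mu$ give each head probability proportional to the weight of its task.

**Step 2:** Ask the head $h$ provided by Lemma 10, predicting $0$. If the prediction is correct, end the round.

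**Step 3:** Take the set $B$ of Lemma 4 for $\mu$ and $\epsilon=\delta/2$, and learn its labels by Lemma 2. Split every task whose head is positive for all concepts of the new version space.

**Proof of Theorem 8.** Heads exist because tasks consist of open instances. The splits in Step 3 satisfy the hypotheses of Lemma 7. Every round asks an open instance, so the procedure terminates. A round that ends in Step 2 contains no mistake.

Consider a round that reaches Step 3. The target belongs to $U[h]$, so its positive heads have probability at least $\delta$. The heads not determined by $B$ have probability at most $\delta/2$. Therefore the tasks that are split carry at least a $\delta/2$ fraction of the weight. By (W1), the round multiplies $W$ by at most $1-\delta/4$.

By (W2), the number of such rounds is at most

$$1+\frac{4s}{\delta}\ln(2t+2)=O(st\log t).$$

Since $|B|=O(t^2\log t)$, each of them contains at most $1+d\log_2(|B|+1)=O(d\log t)$ mistakes. □

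### The randomized learner

Randomization allows us to remove a constant fraction of the weight in each round. Again let $U$ be the version space at the start of the round.

The *sweep* of a task $Y$ is a sequence $y_1,\dots,y_m$ defined as follows. Set $U_0=U$. As long as $Y$ has a head in $U_{i-1}$, let $y_i$ be such a head and put

$$U_i=U_{i-1}\setminus U_{i-1}[y_i].$$

When the process stops, every concept of $U_m$ is negative on all of $Y$.

The *position* in $Y$ of a concept $c\in U$ is the least $i$ with $c(y_i)=1$, or $m+1$ if there is none. The learner can find the target's position with at most one mistake. It asks $y_1,y_2,\dots$ in turn, always predicting $0$, and stops at the first positive label.

Call $Y$ *resolved* if all concepts of the current version space $V\subseteq U$ have the same position in $Y$. If that position is $i\le m$, then $V\subseteq U_{i-1}[y_i]$, and Lemma 7 applies with $U_{i-1}$ in place of $U$. If it is $m+1$, then no instance of $Y$ is open. So every resolved task can be split or discarded.

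A sweep may be very long, but a proposed position can be checked on few instances.

**Lemma 11** *For each task $Y$ and each $g\in U$, there is a set $Z_Y(g)$ of at most $t+2$ instances such that a concept $c\in U$ has the same position in $Y$ as $g$ if and only if $c$ agrees with $g$ on $Z_Y(g)$.*

**Proof.** Let $i$ be the position of $g$. Every concept of $U$ with a smaller position is positive on one of $y_1,\dots,y_{i-1}$. By Lemma 1(c), at most $t+1$ of these instances suffice. Let $Z_Y(g)$ consist of them, together with $y_i$ if $i\le m$.

A concept of position $i$ agrees with $g$ on this set. Conversely, agreement on the first part of the set rules out all positions below $i$, and agreement at $y_i$, when $i\le m$, rules out all positions above $i$. □

Let $\mu$ be the distribution on tasks proportional to their weights. A round has three steps, where $n=O(d\log t)$ is specified below.

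**Step 1:** Draw $n$ tasks independently from $\mu$ and find the target's position in each. Choose a concept $g$ from the resulting version space.

**Step 2:** Draw $4t$ more tasks $Y$ independently from $\mu$. Learn the labels of the union of their sets $Z_Y(g)$ by Lemma 2.

**Step 3:** Split or discard every resolved task, whether or not it was drawn.

**Proof of Theorem 9.** Fix the target $f$ and the state at the start of a round. For $c\in U$, let $E_c$ be the set of tasks in which $c$ and $f$ have different positions.

Consider any $q$ tasks. By Lemma 11, which of them belong to $E_c$ depends only on the labels of $c$ on the union of their sets $Z_Y(f)$. This union has at most $q(t+2)$ instances. By Sauer's lemma, the Vapnik-Chervonenkis dimension $D$ of the family $\{E_c:c\in U\}$ therefore satisfies

$$2^D\le\bigl(D(t+2)+1\bigr)^d.$$

Since $d\le t$, this gives $D=O(d\log t)$, with a constant independent of $f$. Choose $n$ from this bound according to Theorem 5.

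None of the tasks drawn in Step 1 belongs to $E_g$. So $\mu(E_g)\le1/4$ with probability at least $3/4$, and the expectation of $\mu(E_g)$ is at most $1/2$.

Now let $Y$ be one further independent draw from $\mu$, used only in the analysis. Condition on $g$ and apply Lemma 3. The instances of Step 2 fail to determine all of $Z_Y(g)$ with probability at most $t/(4t+1)<1/4$. Hence, with probability at least $1/4$, we have both that $Y\notin E_g$ and that all of $Z_Y(g)$ is determined.

In that event, every concept of the new version space agrees with $f$ on $Z_Y(g)$, and $f$ agrees with $g$ there. By Lemma 11, $Y$ is resolved.

Thus the resolved tasks carry at least a quarter of the weight in expectation. By (W1), the expected weight after $r$ rounds is at most $(7/8)^r$. By (W2) and Markov's inequality,

$$\Pr[\text{more than } r \text{ rounds are needed}]\le\min\{1,\ (7/8)^r(2t+2)^s\}.$$

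Summing over $r$, the expected number of rounds is $O(s\log t)$. Each round contains at most $n+d\log_2(4t(t+2)+1)=O(d\log t)$ mistakes. □

### A lower bound

Ben-David, Eiron, and Kushilevitz [3] showed that the self-directed cost is not bounded in terms of $d$. We use a recursive class in the same spirit, and bound its teaching cost on every pool.

**Theorem 12** *For every $k\ge1$ there is a class $\mathcal C$ with $d\le10$, $t\le6k+2$, and $R(\mathcal C)\ge2k/9$.*

**Proof.** Let $X=\mathbb Z_3^k$. For $v\in X$, define $c_v(w)=1$ if $w\ne v$ and $v_i=w_i+1$ at the first coordinate $i$ where they differ. Otherwise let $c_v(w)=0$.

*Dimension.* Each of the three digit orders $0<1<2$, $1<2<0$, and $2<0<1$ induces a lexicographic order on $X$. We have $c_v(w)=1$ exactly when $v>w$ in at least two of them. So $q$ instances have at most $(q+1)^3$ labelings. Since $12^3<2^{11}$, we get $d\le10$.

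*Teaching.* Divide a star into two parts according to the labels of $c_0$. The part with label $\beta$ consists of pairs $(v^i,w^i)$ such that $c_{v^i}(w^j)=\beta$ exactly when $i\ne j$. We show by induction that there are at most $3k+1$ such pairs. This is clear for $k=0$.

If $v^i$ and $w^i$ have different first digits, then the first digit of $w^i$ and the label $1-\beta$ determine the first digit of $v^i$. Two such pairs cannot have the same first digit of $w$, since that would give $c_{v^i}(w^j)=1-\beta$. So there are at most three such pairs.

In every other pair, $v^i$ and $w^i$ share their first digit. This digit is the same for all these pairs, since otherwise $c_{v^i}(w^j)\ne c_{v^j}(w^i)$ for some $i\ne j$. Delete it and apply the induction hypothesis. Adding the two parts gives $t\le6k+2$.

*Mistakes.* Fix the learner's coins and choose the target $c_v$ uniformly. We expose the digits of $v$ from left to right. An instance that does not extend the exposed prefix has its label fixed by that prefix. Call a question $w$ *informative* if it extends the prefix and some digit is still unexposed. In that case, expose digits through the first disagreement with $w$, or through the end if there is none.

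The unexposed digits are always uniform. At an informative question each label has conditional probability at least $1/3$, so the learner errs with probability at least $1/3$. The conditional expected number of newly exposed digits is at most $3/2$. All $k$ digits are eventually exposed, because $v$ itself is asked. The expected number of informative questions is therefore at least $2k/3$, and the expected number of mistakes is at least $2k/9$. Averaging over the coins, some fixed target forces this many mistakes in expectation. □

### Remarks

The teacher must be required to succeed on every pool. On the full domain, each concept $c_v$ of Theorem 12 is taught by two examples, namely $v$ and the string obtained by subtracting $1$ from its last digit. This recovers the unbounded gap of [2].

It also matters that there are only two labels. Let a concept be an ordering of $\{1,\dots,m\}$ with a bit attached to each element. Let the label of $x$ be the initial segment ending at $x$, bits included. One example teaches such a concept on any pool. Yet an adversary forces $m$ mistakes on a deterministic learner by appending each requested instance with a bit that contradicts the prediction. Lemma 3 holds for this class, so sampling alone cannot yield Theorem 8.

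## 5 Discussions

Theorem 8 compares the learner with the teacher on the hardest concept. The comparison can also be made for each concept separately. Let $t(f)$ be the size of a smallest teaching set for $f$, maximized over pools.

**Corollary 13** *For every class and every pool, there is a deterministic self-directed learner that makes $O(t(f)^3\log^2t(f))$ mistakes on each target $f$ with finite $t(f)$.*

**Proof.** The subclass $\mathcal C_k=\{c:t(c)\le k\}$ can be taught on every pool with $k$ examples. Run the learner of Theorem 8 for $\mathcal C_1,\mathcal C_2,\mathcal C_4,\dots$, moving on whenever no concept of the current subclass is consistent. Until its last answer, each run is a legal run for some member of $\mathcal C_k$. It therefore contains $O(k^3\log^2k)$ mistakes. The first run with $k\ge t(f)$ is never abandoned, and summing the bounds proves the claim. □

Our learners may ask very many questions whose answers they predict correctly. Ben-David and Eiron [2] showed that fewer questions can force more mistakes. For thresholds on $N$ points, a deterministic learner that identifies the target after $q$ questions and $r$ mistakes must have $(q+1)^r\ge N+1$. Every class with finite $t$ admits a trade-off of this form.

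**Corollary 14** *If $t$ is finite, then for every integer $r\ge1$ a deterministic learner identifies all labels of a pool of size $N$ after*

$$O\bigl(rtN^{1/r}\log(2tN)\bigr)\ \text{questions and}\ O(rdst\log^2t)\ \text{mistakes}.$$

*Consequently, $t$ is finite if and only if the labels of every pool can be identified with boundedly many mistakes and $o(N)$ questions.*

**Proof.** Apply Lemma 4 to the uniform distribution on the open instances, with $\epsilon=(N+1)^{-1/r}$. Learn the labels of $B$ by Theorem 8, using $B$ as the pool. At most an $\epsilon$ fraction of the open instances remain open. After $r$ repetitions their number is at most $N/(N+1)$, and hence zero.

If $t$ is infinite, there are stars of every size $N$. On such a pool, the target $c_0$ cannot be identified until all $N$ instances have been asked. □

Finally, a variant of the randomized learner is efficient whenever consistency can be tested efficiently. A *consistency oracle* decides whether a set of labeled examples agrees with some concept.

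**Corollary 15** *Given $t$ and a consistency oracle, a randomized self-directed learner makes $O(st\log t)$ mistakes in expectation, in expected time polynomial in $t$ and the size of the pool.*

**Proof.** Use $n=2t$ in Step 1 of the randomized learner and omit Step 2. Apply Lemma 3 to the set of instances that reveal the target's position in a random task, namely the initial part of its sweep. It shows that at least half of the weight is resolved in expectation. As before, there are $O(s\log t)$ rounds in expectation, and each now contains at most $2t$ mistakes.

All the sets $U_i$ and $U_i[y]$ are specified by labeled examples. The oracle therefore decides their emptiness and the inclusions needed to find heads. It also decides which positions remain possible, and so which tasks are resolved. The concepts used in Lemma 7 can be constructed on the pool one label at a time. A minimal cover is then found by deleting redundant concepts. □

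## 6 Open problems

We have proved a polynomial relation between the two models, which falls short of the exact inequality that Rivest and Yin observed for natural classes. We know of no class with $M(\mathcal C)>t(\mathcal C)$. Is $M(\mathcal C)=O(t)$, or even $M(\mathcal C)\le t$, for every class? Two intermediate goals are to remove the factor $d$ from Theorem 9 and to reach $O(dt\,\mathrm{polylog}\,t)$ mistakes deterministically.

The computational question also remains. Corollary 15 uses consistency tests on arbitrary samples, whereas a taught learner only has to make sense of the teacher's examples. Suppose that a polynomial-time learner can be taught every concept on every pool. Does it follow that a self-directed learner can make $\mathrm{poly}(t)$ mistakes in time polynomial in the size of the pool?

## Appendix: Proof of Lemma 4

Put $u=2t/\epsilon\ge2$ and $n=\lceil 8(t/\epsilon)\ln u\rceil$, so that $n\ge t$. Draw $z_1,\dots,z_n$ independently from $\mu$, and let $B$ be the set of instances drawn.

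Suppose that $B$ fails for some target $f$. Choose a set $I$ of at most $t$ indices such that $\{z_i:i\in I\}$ teaches $f$ on $B$. The concepts that agree with $f$ on these instances are exactly those that agree with $f$ on $B$. Let $\Delta$ be the set of instances on which two such concepts disagree. Then $\mu(\Delta)>\epsilon$, and $\Delta$ contains none of $z_1,\dots,z_n$.

The set $\Delta$ depends only on the instances indexed by $I$ and their labels. The number of ways to choose $I$ and these labels is

$$\sum_{i=0}^t\binom ni2^i\le(2n+1)^t.$$

Fix one choice and condition on the instances indexed by $I$. If $\mu(\Delta)>\epsilon$, the remaining draws all miss $\Delta$ with probability at most $e^{-\epsilon(n-t)}$.

We have $2n+1\le 8u\ln u+3\le9u^2$ and $\epsilon(n-t)\ge t(8\ln u-1)$. So the probability that $B$ fails for some target is at most

$$(2n+1)^te^{-\epsilon(n-t)}\le\left(\frac{9e}{u^6}\right)^t<1.$$

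Hence some choice of $B$ works for every target. □
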